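# Maximal Divergence From Factorizable Distributions Detects Prime Powers

Claude

*Autonomous unpublished manuscript*

***Abstract*—By a bound of Matúš, the information divergence from a hierarchical log-linear model with $n$ variables, $d$ states per variable and largest interaction of size $r$ is at most $(n-r)\ln d$. The dependence of the gap in this bound on $d$ is investigated. For the model given by the bases of the rank-$r$ projective geometry over the field with $q$ elements, the gap vanishes if $d$ is a power of $q$ and grows at least linearly in $r$ for every other fixed $d$. Consequently, for fixed $d$, the largest simple matroids of rank $r$ whose gap does not exceed a fixed constant have $\Theta(d^r)$ elements if $d$ is a prime power and $\Theta(r^2)$ elements otherwise. For general hierarchical models, the possible sets of $d$ with a positive gap are exactly the finite sets whose complement in $\{2,3,\ldots\}$ is closed under multiplication. The constants in the growth rates are not explicit.**

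***Index Terms*—Growth rate, hierarchical model, information divergence, linear programming bound, matroid minor, maximum likelihood, orthogonal array, prime power, projective geometry.**

## I. Introduction

Consider variables indexed by a finite set $N$, each with a state space $X_i$ of the same cardinality $d\geqslant 2$. Let $\mathcal A$ be a nonempty family of subsets of $N$. Its *rank* $r$ is the largest cardinality of a set in $\mathcal A$. The hierarchical model $\mathcal E$ consists of the positive probability measures (PMs) on $X=\prod_{i\in N}X_i$ that are products of functions, each depending only on the coordinates in one set of $\mathcal A$. The infimum of the information divergence $D(P\|Q)$ over $Q\in\mathcal E$ is written $D(P\|\mathcal E)$.

Maximization of $D(\cdot\|\mathcal E)$ was proposed in [2]; for algorithms and exact solutions of special cases see [1], [18]. Matúš [16, Corollary 3] proved that the *gap*

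$$g_d(\mathcal A)=(|N|-r)\ln d-\max_P D(P\|\mathcal E)$$

is nonnegative. Call $d$ *exceptional* for $\mathcal A$ if the gap is positive. When $\mathcal A$ is the family of bases of a matroid $M$, the gap is written $g_d(M)$. It vanishes if $M$ has a representation by partitions of degree $d$ [16, Remark 7]. For the uniform matroid $U_{2,4}$, the exceptional numbers are $2$ and $6$, the orders without a pair of orthogonal Latin squares [16, Sec. IV-C].

This work asks how much of the arithmetic of $d$ is visible in the maximal divergence.

There is reason to expect little. A representation of a matroid must respect both its independent and its dependent sets, and the dependent sets are what restricts the degree in [15]. The model $\mathcal E$ involves the independent sets only, and every matroid, representable or not, has zero gap for all large $d$. Nevertheless, Theorem 1 of Section III shows that in large rank the independence conditions alone force $d$ into a prescribed multiplicative semigroup.

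In Section IV, this is applied to matroids. By Theorem 2, the gap of the rank-$r$ projective geometry over $\mathbb F_q$ is zero if $d$ is a power of $q$, and is otherwise at least $c_{q,d}\,r$ for large $r$, where $c_{q,d}>0$. Theorem 3 deduces a dichotomy for fixed $d$. The largest simple matroids with bounded gap are of size exponential in the rank if $d$ is a prime power, and quadratic if it is not. In Section V, Theorem 4 describes all sets of exceptional numbers of hierarchical models. Interpretations and limitations are in Section VI.

The closest earlier results concern linear constructions. No map from $\mathbb F_2^4$ to $\mathbb Z^4$ [3], or to $\mathbb F_3^4$ [4, Theorem 4.1], sends all bases to bases. Linear solvability of a multicast network over one field need not persist over a larger field [19], [20]. Here all PMs are admitted, $d$ is any integer, and the size of the failure is bounded from below. Theorem 4 is analogous to Grätzer's description of the sizes of finite algebras in a variety [12], where equations are available as constraints.

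## II. Preliminaries

A set is *covered* if it is contained in a set of $\mathcal A$. The marginal of $P$ to $I\subseteq N$ is $\pi_IP$, the uniform PM is $U$, and $H$ is the Shannon entropy. Matroid terminology follows [17].

### A. The Gap

Write $P\sim Q$ if $\pi_IP=\pi_IQ$ for all $I\in\mathcal A$. It is well known that $D(P\|\mathcal E)$ is the maximum of $H(Q)-H(P)$ over $Q\sim P$, see [8] and [16, Lemma 2]. Hence

$$g_d(\mathcal A)+r\ln d=\min_{P\sim Q}\,\bigl[H(P)+D(Q\|U)\bigr].\tag{1}$$

A *$d$-array* for $\mathcal A$ is a collection of functions $f_i$, $i\in N$, from a set of $d^r$ equiprobable points to $X_i$, such that $(f_i)_{i\in I}$ is uniformly distributed for each $I\in\mathcal A$. If one exists, its distribution $P$ and $Q=U$ give $g_d(\mathcal A)=0$, as in [16, Lemma 5].

The following existence result for orthogonal arrays of index one is the case of [13, Theorem 1.7] in which a complete $m$-partite $r$-graph is decomposed into cliques. The results on matroids do not depend on it.

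*Lemma 1:* For $m\geqslant r\geqslant1$ there is $B(r,m)$ such that the family of all $r$-subsets of an $m$-set has a $d$-array for every integer $d>B(r,m)$.

Thus $\mathcal A$ has a $d$-array for $d>B(r,m)$ whenever $N$ can be colored with $m$ colors so that no set of $\mathcal A$ repeats a color.

*Lemma 2:* The set of exceptional numbers of any family is finite, and its complement in $\{2,3,\ldots\}$ is closed under multiplication.

*Proof:* Finiteness follows from Lemma 1, the case $r=0$ being trivial. As in MacNeish's construction [14], take the products of minimizers in (1) for $d$ and $e$. This gives $g_{de}\leqslant g_d+g_e$. □

*Lemma 3:* If $M'$ is a minor of a matroid $M$ then $g_d(M')\leqslant g_d(M)$.

*Proof:* Let $P\sim Q$ be minimizers in (1) for $M$. If $i$ is not a coloop, their marginals to $N\setminus i$ are feasible for $M\setminus i$. The rank is unchanged and neither term in the bracket increases.

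If $i$ is not a loop then $\pi_iP=\pi_iQ$, and the conditional PMs given $x_i$ are feasible for $M/i$. The rank drops by one, and $H(P)+D(Q\|U)$ equals

$$\ln d+\sum_{x_i}\pi_iP(x_i)\bigl[H(P(\cdot|x_i))+D(Q(\cdot|x_i)\|U)\bigr].$$

Deletion and contraction coincide for loops and for coloops, so these two cases suffice. □

### B. Tests

Let $\kappa_d(\mathcal A)$ be the maximum of $\Pr[Y=N]$ over the random sets $Y\subseteq N$ that satisfy

$$\Pr[I\subseteq Y]=d^{-|I|}\quad\text{for all covered } I.\tag{2}$$

Linear programs of this kind are familiar from [6], [9]. A *test* for $\mathcal A$ is a function

$$\Phi(Y)=\sum_{I\text{ covered}}c_I\,1[I\subseteq Y],\qquad Y\subseteq N,$$

with $\Phi\geqslant0$ and $\Phi(N)\geqslant1$. Its *mean* is $\langle\Phi\rangle=\sum_I c_Id^{-|I|}$. By linear programming duality, $\kappa_d(\mathcal A)$ is the smallest mean of a test.

*Lemma 4:* Let $\Phi$ be a test for a family $\mathcal A_0$ on $N_0$. Assume that $N$ contains $m$ disjoint copies of $N_0$, and that in each of them the copies of the sets of $\mathcal A_0$ are covered by sets of $\mathcal A$. Then $h=g_d(\mathcal A)+r\ln d$ satisfies

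$$e^{-h}\leqslant\langle\Phi\rangle+\sqrt{h/m}\;\max\Phi.\tag{3}$$

*Proof:* Let $P\sim Q$ be minimizers in (1), so that $H(P)\leqslant h$ and $D(Q\|U)\leqslant h$. Some $x\in X$ has $P(x)\geqslant e^{-h}$. By subadditivity of entropy, one of the copies, identified with $N_0$, has $D(\pi_{N_0}Q\|U)\leqslant h/m$.

Consider the function $y\mapsto\Phi(\{i\in N_0: y_i=x_i\})$ on $X$. Its expectation under $P$ is at least $P(x)$. It has the same expectation under $Q$, because $P\sim Q$, and the expectation $\langle\Phi\rangle$ under $U$. Pinsker's inequality gives (3). □

### C. Amplification

Let $\mathcal A^{k,m}$ be the family on $N\times\{1,\ldots,k\}\times\{1,\ldots,m\}$ that consists of the sets

$$\{(i,l,a_{i,l}) : 1\leqslant l\leqslant k,\ i\in I_l\}$$

with $I_1,\ldots,I_k\in\mathcal A$ and arbitrary $a_{i,l}$. Its rank is $kr$. For a matroid, this is the direct sum of $k$ copies with every element repeated $m$ times. If $\mathcal A$ has a $d$-array then so does $\mathcal A^{k,m}$, by taking $k$ independent copies and repeating functions.

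*Lemma 5:* If $\kappa_d(\mathcal A)\leqslant\frac12d^{-r}$ then there is an integer $C$ such that

$$g_d(\mathcal A^{k,m})\geqslant(k-1)\ln2,\qquad k\geqslant1,\ m\geqslant C^k.$$

*Proof:* Let $\Phi$ be a test of the smallest mean. The product of $k$ copies of $\Phi$ is a test for $\mathcal A^{k,1}$ with mean at most $(2d^r)^{-k}$ and maximum $(\max\Phi)^k$. Apply Lemma 4 with $h=g_d(\mathcal A^{k,m})+kr\ln d$.

One may assume $h\leqslant k\ln(2d^r)$, since otherwise the assertion holds. For a suitable $C$, the last term in (3) is then at most $(2d^r)^{-k}$. Hence $e^{-h}\leqslant2(2d^r)^{-k}$. □

## III. The Arithmetic Obstruction

### A. Operations and Frames

Two settings are treated together.

In the *linear setting*, $q$ is a prime power and $S=\{q,q^2,\ldots\}$. An *operation* in the variables $\xi_1,\ldots,\xi_n$ is a linear form on $\mathbb F_q^n$.

In the *general setting*, $S$ is any nonempty subset of $\{2,3,\ldots\}$ closed under multiplication. An operation is a collection $u=(u_b)_{b\in S}$ of arbitrary functions $u_b:\mathbb Z_b^n\to\mathbb Z_b$. Sums, compositions and the notions below are understood for each $b$ separately.

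Let $\mathcal O_n$ be the set of operations in $\xi_1,\ldots,\xi_n$, so that $\mathcal O_n\subseteq\mathcal O_{n+1}$. A nonempty tuple of operations is *free* if its value is uniformly distributed when the variables are independent and uniform. An operation $v$ is a *function of* $(u_1,\ldots,u_k)$ if $v=\psi(u_1,\ldots,u_k)$ for some $\psi\in\mathcal O_k$. A free $n$-tuple in $\mathcal O_n$ is a *frame*. The frames are the invertible substitutions and form a group. Every free tuple in $\mathcal O_n$ extends to a frame.

For a finite nonempty $T\subseteq S$, the finite set $\mathcal O_n^T$ arises by keeping only the components $b\in T$. In the linear setting, $\mathcal O_n^T$ means $\mathcal O_n$. For $Y\subseteq\mathcal O_n^T$ and $0\leqslant j\leqslant n$, let $p_Y(j)$ be the probability that the last $n-j$ entries of a uniformly random frame of $\mathcal O_n^T$ belong to $Y$.

*Theorem 1:* In either setting, let $d\geqslant2$ be an integer outside $S$. There is $r_0$, depending only on $S$ and $d$, such that for $r\geqslant r_0$ and any $T$ no random set $Y\subseteq\mathcal O_r^T$ satisfies both

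$$\Pr[Y=\mathcal O_r^T]\geqslant\tfrac12d^{-r}\quad\text{and}\quad\bigl|\mathbb E\,p_Y(j)-d^{j-r}\bigr|\leqslant d^{-2r},\quad0\leqslant j\leqslant r.\tag{4}$$

The proof occupies the rest of this section. Assume that (4) can be satisfied for infinitely many $r$, with $T$ depending on $r$. Only these $r$ are considered below. The aim is to deduce that $d\in S$.

### B. Recovering Functional Dependence

Let $V\subseteq\mathcal O_n$ be finite and contain $0$. Call $R\subseteq V$ *closed* if it contains $0$ and every $v\in V$ that is a function of a free tuple from $R$. Nothing in (4) asks for closedness. The next lemma recovers it, up to a scalar $\theta$.

*Lemma 6:* For every $n$ and $V$ as above there is a finite measure $\lambda$ on the pairs $(R,\theta)$, with $R$ closed and $0<\theta\leqslant1$, that has mass at least $\frac12$ at $(V,1)$ and satisfies

$$\int\theta^k\,1[u_1,\ldots,u_k\in R]\,d\lambda=d^{n-k}\tag{5}$$

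for every free tuple $(u_1,\ldots,u_k)$ from $V$.

*Proof:* Take $r>n$ and $Y$ as in (4). Let $F$ be a uniformly random frame of $\mathcal O_r^T$, independent of $Y$, and put

$$Z=\{u\in\mathcal O_r : u\circ F\in Y\}.$$

Let $\mu_r$ be $d^r$ times the distribution of $Z$. For any frame $\gamma$ of $\mathcal O_r$, the frame $\gamma\circ F$ is again uniform. Therefore $\mu_r$ is invariant under $Z\mapsto\{u: u\circ\gamma\in Z\}$. Let $\nu_r$ be the restriction of $\mu_r$ to the event $\xi_{n+1},\ldots,\xi_r\in Z$. By (4), its total mass is at most $d^n+1$ and its mass at $Z=\mathcal O_r$ is at least $\frac12$.

A *mask* is an operation that depends only on variables $\xi_i$ with $i>n$. If $(u_1,\ldots,u_k)$ is free in $\mathcal O_n$ and $w_1,\ldots,w_k\in\mathcal O_r$ are masks, then

$$(u_1+w_1,\ldots,u_k+w_k,\xi_{n+1},\ldots,\xi_r)\tag{6}$$

is free. Hence, by (4) and invariance,

$$\bigl|\nu_r(u_1+w_1,\ldots,u_k+w_k\in Z)-d^{n-k}\bigr|\leqslant d^{-r}.\tag{7}$$

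For a finite list $W$ of masks and $u\in V$, let $\varphi_W(u)$ be the fraction of $w$ in $W$ with $u+w\in Z$.

*Claim:* For every finite set $W'$ of masks and $\eta>0$ there is a finite list $W$ of masks such that, for all large $r$, the following holds outside a set of $\nu_r$-measure at most $\eta$. If $v\in V$ is a function of a free tuple $(u_1,\ldots,u_k)$ from $V$, and there are $w_1,\ldots,w_k\in W'$ with all $u_l+w_l\in Z$, then $|\varphi_W(v)-\varphi_W(0)|\leqslant\eta$.

To prove the claim, index by $\alpha$ the finitely many choices of $v$, $(u_l)$ and $(w_l)$. Let $z$ list the variables occurring in $W'$, and put $y_{\alpha,0}=(u_1+w_1,\ldots,u_k+w_k)$. Subtracting the masks shows that $v=\Psi_\alpha(y_{\alpha,0},z)$ for an operation $\Psi_\alpha$. For each $\alpha$, choose $k$-tuples $y_{\alpha,1},\ldots,y_{\alpha,K}$ of new variables. All these variables are to be distinct, to have indices above $n$, and not to occur in $z$. Let $W$ list the sums

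$$\sum_\alpha\sum_{i=1}^K\varepsilon_{\alpha,i}\,\Psi_\alpha(y_{\alpha,i},z),\qquad\varepsilon_{\alpha,i}\in\{0,1\}.\tag{8}$$

Fix $\alpha$ and add to (8) one more term, $\varepsilon_{\alpha,0}\Psi_\alpha(y_{\alpha,0},z)=\varepsilon_{\alpha,0}v$. For a given $Z$, regard the indicator that the sum belongs to $Z$ as a function of independent fair bits $\varepsilon$. Let $\Delta_i$ be the difference between its conditional means given $\varepsilon_{\alpha,i}=1$ and $\varepsilon_{\alpha,i}=0$. Then $\Delta_0=\varphi_W(v)-\varphi_W(0)$, and $\sum_{i=0}^K\Delta_i^2\leqslant1$ by Bessel's inequality.

Let $\mathcal Z_\alpha$ be the event that all entries of (6) belong to $Z$. Extend (6) to a frame $\phi$, and let $\phi'$ arise from $\phi$ by interchanging $y_{\alpha,0}$ and $y_{\alpha,i}$. The substitution $\gamma=\phi^{-1}\circ\phi'$ interchanges these two tuples and fixes the other entries of (6). Thus it preserves $\mu_r$ and $\mathcal Z_\alpha$, and interchanges $\Delta_0$ with $\Delta_i$. Consequently,

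$$\int_{\mathcal Z_\alpha}\Delta_0^2\,d\mu_r\leqslant\frac{\mu_r(\mathcal Z_\alpha)}{K+1}\leqslant\frac{d^n+1}{K+1}.$$

The number of indices $\alpha$ does not depend on $K$. For large $K$, the claim follows by Chebyshev's inequality and summation over $\alpha$.

Now fix $L\geqslant1$ and let $W_0$ consist of the zero mask. For $l=1,\ldots,L$, obtain $W_l$ from the claim with $W'=W_0\cup\cdots\cup W_{l-1}$ and $\eta=1/L$. Choose $r\geqslant L$ large enough for all these steps. The sets

$$R_l=\{u\in V : u+w\in Z\text{ for some }w\in W_0\cup\cdots\cup W_l\}$$

increase with $l$, and so change at most $|V|$ times. Thus some $l\geqslant1$ has $\nu_r(R_l\neq R_{l-1})\leqslant|V|(d^n+1)/L$.

Consider the image of $\nu_r$ under $Z\mapsto(R_l,\varphi_{W_l})$, a measure on the compact space $2^V\times[0,1]^V$. Take a weak subsequential limit as $L\to\infty$. By the claim, almost every pair $(R,\varphi)$ in the limit has two properties: $\varphi$ vanishes outside $R$, and $\varphi(v)=\varphi(0)$ whenever $v\in V$ is a function of a free tuple from $R$.

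Put $\theta=\varphi(0)$. Then $\varphi(u)=\theta\,1[u\in R]$ for each free $u\in V$, and $R$ is closed if $\theta>0$. Averaging (7) over independent choices of $w_1,\ldots,w_k$ from $W_l$ and passing to the limit gives (5). The pairs with $\theta=0$ do not contribute and are discarded. The atom at $Z=\mathcal O_r$ yields the atom at $(V,1)$. □

### C. Reduction to Flats

In the linear setting, a *flat* is a subspace $Y\subseteq\mathcal O_J$. Its *type* is its codimension $c$, and its *index* is $s=q^c$.

In the general setting, a flat is given by partitions of the sets $\mathbb Z_b^J$, $b\in T$. It consists of all $f\in\mathcal O_J^T$ such that each $f_b$ is constant on the blocks of the corresponding partition. Its type lists $b$ and the size of each block that is not a singleton. Its index is $s=\prod_b b^{c_b}$, where $c_b$ is $b^J$ minus the number of blocks in $\mathbb Z_b^J$.

In both settings the index lies in $S\cup\{1\}$ and is determined by the type. Only finitely many types have index below a given bound.

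*Lemma 7:* For every $J\geqslant2$ there are $T$ and a finite measure $\lambda_J$ on the pairs $(Y,\theta)$, with $Y\subseteq\mathcal O_J^T$ a flat and $0\leqslant\theta\leqslant1$, that has mass at least $\frac12$ at $(\mathcal O_J^T,1)$ and satisfies

$$\Bigl|\int\theta^{J-j}p_Y(j)\,d\lambda_J-d^j\Bigr|\leqslant\frac1J,\qquad0\leqslant j<J.\tag{9}$$

*Proof:* In the linear setting, apply Lemma 6 with $n=J$ and $V=\mathcal O_J$. A closed set is a subspace, since it contains the span of a maximal independent subset. Averaging (5) over frames gives (9).

In the general setting, closedness refers only to free tuples, and three auxiliary variables are used to get around this. The commutator argument is borrowed from [5], [7].

Let $m=J^3d^J$. Choose a finite nonempty $T\subseteq S$ that contains all $b\in S$ with $b\leqslant B(J,m)$. Write an operation as $[f,e]$, where $f$ collects the components in $T$ and $e$ the others. By Lemma 1 there are $e_1,\ldots,e_m$, with components outside $T$ and in the variables $\xi_1,\ldots,\xi_J$, any $J$ of which are free.

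Put $n=J+3$ and $t=(t_1,t_2,t_3)=(\xi_{J+1},\xi_{J+2},\xi_{J+3})$. Apply Lemma 6 to

$$V=\bigl\{[f,e] : f\in\mathcal O_n^T,\ e\in\{0,t_1,t_2,t_3,e_1,\ldots,e_m\}\bigr\}.$$

Let $R$ be closed and contain $t_1,t_2,t_3$. It will be shown that there are a flat $Y\subseteq\mathcal O_J^T$ and $\Lambda\subseteq\{1,\ldots,m\}$ such that, for free $f\in\mathcal O_J^T$,

$$[f,e_i]\in R\iff f\in Y\text{ and }i\in\Lambda.\tag{10}$$

Let $R^\circ$ and $\Lambda$ be the sets of those $f$ and $i$, respectively, that occur in a pair satisfying the left-hand side. If they are empty, any flat will do, so assume they are not.

If $[f,e_i]\in R$, then $[f,t_1]$ and $[t_1,e_i]$ belong to $R$, being functions of the free pair $([f,e_i],t_1)$. Conversely, $[f,t_1]$ and $[t_1,e_i]$ form a free pair of which $[f,e_i]$ is a function. Hence $[f,e_i]\in R$ for all $f\in R^\circ$ and $i\in\Lambda$.

Partition $\mathbb Z_b^J$ according to the joint values of all $f_b$ with $f\in R^\circ$, and let $Y$ be the resulting flat. It remains to show that each free $v\in Y$ belongs to $R^\circ$. Fix $i\in\Lambda$.

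Consider assignments $\gamma$ of an even permutation $\gamma_{b,\omega}$ of $\mathbb Z_b^3$ to each $b\in T$ and $\omega\in\mathbb Z_b^J$. They form a finite group. Let $\gamma t$ be the triple from $V$ whose component $b\in T$ is $(\omega,\tau)\mapsto\gamma_{b,\omega}(\tau)$, and whose other components are those of $t$. For $\Omega\subseteq\mathbb Z_b^J$, let $\sigma_\Omega$ be the assignment equal to $\sigma$ on $\Omega$ and to the identity everywhere else. Let $\Gamma$ be generated by all $\sigma_\Omega$ in which $\Omega$ is a level set of some $f_b$ with $f\in R^\circ$.

For such a generator, each entry of $\sigma_\Omega\gamma t$ is a function of the free quadruple $(\gamma t,[f,e_i])$. By induction, the entries of $\gamma t$ belong to $R$ for every $\gamma\in\Gamma$.

The commutator of $\sigma_\Omega$ and $\sigma'_{\Omega'}$ acts as the commutator of $\sigma$ and $\sigma'$ on $\Omega\cap\Omega'$, and trivially elsewhere. The alternating group on $b^3\geqslant8$ points is generated by its commutators. Therefore $\Gamma$ contains all $\sigma_\Omega$ with $\Omega$ a block, and hence all assignments that are constant on blocks.

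The translation of $\mathbb Z_b^3$ by $(a,0,0)$ is even: it has odd order if $b$ is odd, and it consists of $b^2$ copies of one permutation if $b$ is even. Translating by $(v_b(\omega),0,0)$ shows that $[t_1+v,t_1]\in R$. This operation and $[t_1,e_i]\in R$ form a free pair, of which $[v,e_i]$ is a function. Thus $v\in R^\circ$, which proves (10).

Let $k=J-j$. Average (5) over the free tuples

$$(t_1,t_2,t_3,[f_1,e_{i_1}],\ldots,[f_k,e_{i_k}]),$$

where $f_1,\ldots,f_k$ are the last entries of a random frame of $\mathcal O_J^T$ and $i_1,\ldots,i_k$ are random distinct indices. By (10),

$$\int\theta^k\,p_Y(j)\,\Pr[i_1,\ldots,i_k\in\Lambda]\,d\lambda'=d^j,$$

where $\lambda'=\theta^3\,1[t_1,t_2,t_3\in R]\,\lambda$ has total mass $d^J$. The probability differs from $(|\Lambda|/m)^k$ by at most $J^2/m$. Hence the image of $\lambda'$ under $(R,\theta)\mapsto(Y,\theta|\Lambda|/m)$ satisfies (9). The pair $(V,1)$ is mapped to $(\mathcal O_J^T,1)$. □

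### D. A Moment Problem

The following counting facts are proved in the Appendix.

*Lemma 8:* (i) There is $j_0$, depending only on $d$, such that every flat $Y\subseteq\mathcal O_J^T$ of index greater than $4d^2$ has $p_Y(j)\leqslant p_Y(j+1)/(2d)$ for $j_0\leqslant j<J$.

(ii) The number $p_Y(j)$ depends only on $J$, $j$ and the type $\tau$ of the flat $Y$. If $s_\tau$ is the index, then for fixed $\tau$ and $j$

$$\lim_{J\to\infty}s_\tau^{J-j}p_Y(j)=\Pi_\tau(j)=1+\sum_{s\in S}a_{\tau,s}\,s^{-j},$$

where the coefficients do not depend on $j$ and only finitely many are nonzero.

*Proof of Theorem 1:* Fix $j\geqslant j_0$ and let $J\to\infty$ in (9). For the pairs with index greater than $4d^2$ or with $\theta<1/(2d)$, the integrand at any $j'\geqslant j_0$ is at most $1/(2d)$ times its value at $j'+1$. By (9) at $J-1$, these pairs contribute at most $(2d)^{j+1-J}(d^{J-1}+1)$, which tends to zero.

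Finitely many types $\tau$ remain. Restrict $\lambda_J$ to the pairs of type $\tau$ with $\theta\geqslant1/(2d)$, and multiply it by $(\theta/s_\tau)^J$. Let $\rho_{J,\tau}$ be the image of the result under $\beta=s_\tau/\theta\in[1,8d^3]$. By Lemma 8,

$$\sum_\tau\bigl(\Pi_\tau(j)+o(1)\bigr)\int\beta^j\,d\rho_{J,\tau}\to d^j.$$

One $j$ for which all $\Pi_\tau(j)>\frac12$ shows that the masses of the $\rho_{J,\tau}$ stay bounded. Along a subsequence they converge weakly to measures $\rho_\tau$, and

$$\sum_\tau\Bigl(1+\sum_{s\in S}a_{\tau,s}s^{-j}\Bigr)\int\beta^j\,d\rho_\tau=d^j,\qquad j\geqslant j_0.$$

The left-hand side is the $j$th moment of a signed measure with compact support in $(0,\infty)$. By the Weierstrass theorem, this measure is the unit mass at $d$. Comparing atoms,

$$\sum_\tau\Bigl(\rho_\tau(\{\beta\})+\sum_{s\in S}a_{\tau,s}\,\rho_\tau(\{s\beta\})\Bigr)=1[\beta=d],\qquad\beta>0.\tag{11}$$

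The atom of $\lambda_J$ at $(\mathcal O_J^T,1)$ makes $1$ an atom of some $\rho_\tau$. Let $\beta$ be the largest element of $S\cup\{1\}$ that is an atom of some $\rho_\tau$. For $s\in S$, the number $s\beta$ is a larger element of $S$, so it is not an atom. The left-hand side of (11) is therefore positive. Thus $d=\beta$, and $d\in S$. □

## IV. Matroids

### A. Projective Geometries

The projective geometry of rank $r$ over $\mathbb F_q$ is denoted by $\mathrm{PG}(r-1,q)$.

*Theorem 2:* Let $q$ be a power of a prime $p$ and let $d\geqslant2$. If $d$ is a power of $q$ then $g_d(M)=0$ for every matroid $M$ representable over $\mathbb F_q$. Otherwise there is $c_{q,d}>0$ such that

$$g_d(\mathrm{PG}(r-1,q))\geqslant c_{q,d}\,r\quad\text{for all sufficiently large }r.$$

If $d$ is a power of $p$ then this gap is at most $r\ln(s/d)$, where $s$ is the least power of $q$ with $s\geqslant d$.

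*Proof:* Let $d$ be a power of $p$, and let $M$ have rank $r$ and be represented by vectors $v_i\in\mathbb F_q^r$. Take an additive surjection $\phi:\mathbb F_s\to\mathbb F_d$ and a uniformly random $a\in\mathbb F_s^r$. The distribution $P$ of $(\phi(\langle a,v_i\rangle))_i$ satisfies $P\sim U$ and $H(P)\leqslant r\ln s$. By (1), $g_d(M)\leqslant r\ln(s/d)$. This proves the first and last assertions.

Let $d$ not be a power of $q$. Take $r_0$ from Theorem 1 in the linear setting, and let $\mathcal B$ be the family of bases of the vector space $\mathcal O_{r_0}$. A random set satisfying (2) for $\mathcal B$ has $\mathbb E\,p_Y(j)=d^{j-r_0}$. Hence $\kappa_d(\mathcal B)<\frac12d^{-r_0}$. By Lemma 5, the matroid $M_k$ with bases $\mathcal B^{k,m}$, where $m=C^k$, has gap at least $(k-1)\ln2$.

The matroid $M_k$ is representable over $\mathbb F_q$, has rank $kr_0$ and has $kq^{r_0}C^k$ elements. Contracting $a$ independent points of $\mathrm{PG}(kr_0+a-1,q)$ leaves $q^a$ copies of each point of $\mathrm{PG}(kr_0-1,q)$, together with $(q^a-1)/(q-1)-a$ loops. For some $a=O(k)$, both numbers exceed the size of $M_k$. Thus $M_k$ is a minor of $\mathrm{PG}(r-1,q)$ whenever $r\geqslant C'k$, for a constant $C'$. Lemma 3 completes the proof. □

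*Example 1:* The rank must be large in Theorem 2. The Fano matroid $\mathrm{PG}(2,2)$ is representable by partitions only in degrees that are powers of two [15], yet it has no exceptional number. Indeed, a $3\times3$ matrix of zeros and ones has determinant of absolute value at most two, so an odd determinant equals $\pm1$. The seven nonzero linear forms with coefficients $0$ and $1$ therefore give a $d$-array on $\mathbb Z_d^3$ for every $d$.

### B. The Prime Power Dichotomy

The growth rate theorem of Geelen, Kung and Whittle [11] implies the following. If a minor-closed class of matroids does not contain all lines $U_{2,n}$, then one of two cases occurs. Either its simple members of rank $r$ have $O(r^2)$ elements, or, for some prime power $q$, the class contains all matroids representable over $\mathbb F_q$ and its simple members of rank $r$ have $O(q^r)$ elements.

*Theorem 3:* Fix $d\geqslant2$ and $K\geqslant0$. As $r\to\infty$, the largest number of elements of a simple matroid $M$ of rank $r$ with $g_d(M)\leqslant K$ is

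$$\Theta(d^r)\ \text{ if $d$ is a prime power,}\qquad\Theta(r^2)\ \text{ otherwise.}$$

The implied constants depend on $d$ and $K$.

*Proof:* By Lemma 3, the matroids with $g_d\leqslant K$ form a minor-closed class. The function

$$\Phi(Y)=\Bigl(\frac{d|Y|-n}{(d-1)n}\Bigr)^2$$

is a test for $U_{2,n}$ with maximum $1$ and mean $1/((d-1)n)$. By Lemma 4, the number $h=g_d(U_{2,n^2})+2\ln d$ satisfies $e^{-h}\leqslant1/n+\sqrt{h/n}$. Thus $h\to\infty$ with $n$, and the class does not contain all lines.

By Theorem 2, the second case of the growth rate theorem can occur only if $d$ is a power of $q$. Then $d$ is a prime power and $q\leqslant d$. This gives both upper bounds.

If $d$ is a prime power, the class contains $\mathrm{PG}(r-1,d)$. For every $d$, it contains the matroid of the complete graph on $r+1$ vertices. To obtain a $d$-array for it, label one vertex by $0$ and the others by independent uniform elements of $\mathbb Z_d$, and take differences along the edges. These two examples give the lower bounds. □

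*Remark 1:* For $r=2$ and $K=0$, the largest number of elements is $d+1$ exactly when a projective plane of order $d$ exists, by the correspondence with orthogonal Latin squares in [16, Sec. IV-C]. Theorem 3 is a counterpart in large rank of the prime power conjecture for planes. It has no bearing on that conjecture itself.

## V. Sets of Exceptional Numbers

For arbitrary families, Lemma 2 can be reversed.

*Theorem 4:* A set $E\subseteq\{2,3,\ldots\}$ is the set of exceptional numbers of some family if and only if $E$ is finite and its complement in $\{2,3,\ldots\}$ is closed under multiplication. For every such $E$ there are $c>0$ and families of arbitrarily large rank whose gap is zero for all $d\notin E$ and at least $c$ times the rank for all $d\in E$.

*Proof:* Necessity is Lemma 2. If $E$ is empty, take $\mathcal A=\{N\}$. Otherwise, work in the general setting with $S$ the complement of $E$. Fix $r$ so large that Theorem 1 applies to every $d\in E$, and let $\epsilon=\frac12(\max E)^{-2r}$.

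The frames of $\mathcal O_r^T$ have a $b$-array for each $b\in T$, given by $u\mapsto u_b$. To obtain arrays for the other $b\in S$, the frames are thinned out by the deletion method [10]. It is essential that $r$ and $\epsilon$ were chosen before $T$.

For the moment let $T$ be arbitrary, and let $n$ be the number of free operations in $\mathcal O_r^T$. Sample $Cn$ frames independently and uniformly. For $Y\subseteq\mathcal O_r^T$, let $\hat p_Y(j)$ be the fraction of them whose last $r-j$ entries lie in $Y$. Only the free elements of $Y$ matter. By Hoeffding's inequality, the probability that $|\hat p_Y(j)-p_Y(j)|>\epsilon$ for some $Y$ and $j$ is at most

$$2^{n+1}(r+1)e^{-2Cn\epsilon^2}.$$

This is at most $\frac14$ for an integer $C$ that depends only on $r$ and $\epsilon$.

Each entry of a random frame is uniform on the $n$ free operations. Thus a sampled frame shares an entry with at most $Cr^2$ other sampled frames on average. Delete those that share an entry with more than $\Delta=\lceil2Cr^2/\epsilon\rceil$ others. By Markov's inequality, applied twice, the deleted fraction is at most $\epsilon$ with probability at least $\frac12$. Hence there is an outcome in which the frequencies computed from the remaining frames satisfy

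$$|\hat p_Y(j)-p_Y(j)|\leqslant2\epsilon\quad\text{for all }Y\text{ and }j.\tag{12}$$

Let $\mathcal A$ consist of the sets of entries of these frames, on the ground set $N=\mathcal O_r^T$.

Every element lies in at most $\Delta+1$ sets of $\mathcal A$. A greedy coloring with $r(\Delta+1)$ colors therefore makes the colors distinct within each set. The number of colors does not depend on $T$. Now choose $T$ nonempty and containing all $b\in S$ with $b\leqslant B(r,r(\Delta+1))$. Then $\mathcal A$ has a $b$-array for every $b\in S$: by construction if $b\in T$, and by Lemma 1 otherwise.

Let $d\in E$. A random set satisfying (2) has $\mathbb E\,\hat p_Y(j)=d^{j-r}$. By (12), it satisfies the second condition in (4), so by Theorem 1 it violates the first. Thus $\kappa_d(\mathcal A)<\frac12d^{-r}$.

By Lemma 5, the family $\mathcal A^{k,m}$ with $m$ large has gap at least $(k-1)\ln2$ for all $d\in E$. Its rank is $kr$, and it has a $b$-array for all $b\in S$. Taking $k\geqslant2$ proves both assertions. □

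*Example 2:* A number is the only exceptional number of some family if and only if it is a prime. For any $n$, some family has as its exceptional numbers exactly those $d\leqslant n$ with $d\equiv2\pmod 4$. This is the pattern that Euler expected for two orthogonal Latin squares, and which for $U_{2,4}$ stops at $6$.

*Remark 2:* Theorem 4 fails if the families are required to come from matroids. By Tutte's theorem [17], every nonbinary matroid $M$ has a minor $U_{2,4}$. Lemma 3 then gives $g_2(M)>0$ and $g_6(M)>0$. Together with Theorem 2, this shows that $g_2(M)=0$ if and only if $M$ is binary. It follows that $6$ is exceptional for a matroid whenever $2$ is.

## VI. Discussion

If $P$ is the empirical distribution of a sample, then $D(P\|\mathcal E)$ is the log-likelihood ratio per observation between the saturated model and $\mathcal E$. The maximum of the divergence thus measures the worst possible fit. By Theorem 2, this statistical quantity responds to the arithmetic of $d$ and not only to its size. For binary projective geometries of large rank, the bound of [16] is met with $4$ states and with $8$ states, but is missed by at least a constant times the rank with $5$, $6$ or $7$ states.

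In [16, Theorem 4], a representation by partitions, and with it an ideal secret-sharing scheme, is recovered from the assumption that all marginals of a PM attain their bounds. Example 1 shows that the single global bound is much weaker. For large projective geometries it nevertheless restricts $d$ to the powers of $q$, even when it is attained only up to $o(r)$.

The proof of Theorem 1 uses compactness and gives no explicit value of $r_0$ or $c_{q,d}$. The linear order in Theorem 2 is shown to be exact only when $d$ is a power of the characteristic. The sets of exceptional numbers of matroids are not characterized here; Remark 2 shows that they obey further restrictions.

## Appendix

This appendix proves Lemma 8.

In the linear setting, the common kernel of the last $J-j$ entries of a random frame is a uniformly random $j$-dimensional subspace of $\mathbb F_q^J$. The entries lie in $Y$ if and only if this kernel contains the $c$-dimensional annihilator of $Y$. Hence

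$$p_Y(j)=\prod_{i=0}^{c-1}\frac{q^j-q^i}{q^J-q^i}.$$

This gives $p_Y(j)\leqslant q^{-c}p_Y(j+1)$ and $\Pi_\tau(j)=\prod_{i<c}(1-q^{i}q^{-j})$, which prove both assertions.

In the general setting, the components of a random frame are independent uniform permutations of the sets $\mathbb Z_b^J$. The last $J-j$ entries lie in $Y$ if and only if every block is contained in one of their fibers. These fibers have size $b^j$.

For (i), choose integers $c_0$ and $j_0$ with $2^{c_0}\geqslant4d^2$ and $2^{j_0}\geqslant4c_0$. Let $j\geqslant j_0$, condition on the last $J-j-1$ entries, and assume that they lie in $Y$. On each of their fibers, the component $b$ of the preceding entry is an independent random arrangement of $b^j$ copies of each value.

Choose a rooted forest with $\min(c_b,c_0)$ edges and at most $2c_0$ vertices, each edge lying within a block. Reveal the values at its vertices, parents first. Given the values revealed so far, a child repeats the value of its parent with probability at most

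$$\frac{b^j}{b^{j+1}-2c_0}\leqslant\frac4{3b}\leqslant b^{-1/2}.$$

Therefore

$$p_Y(j)\leqslant p_Y(j+1)\prod_b b^{-\min(c_b,c_0)/2}.$$

If some $c_b\geqslant c_0$, the product is at most $2^{-c_0/2}\leqslant1/(2d)$. Otherwise it equals $s^{-1/2}<1/(2d)$, where $s$ is the index.

For (ii), fix $b$ and let the blocks that are not singletons have sizes $m_1,\ldots,m_l$, with sum $c_b+l$. Put $z=b^j$ and let $f=b^{J-j}$ be the number of fibers. The points of these blocks are sent to uniformly random distinct points, in one of $(1+o(1))(fz)^{c_b+l}$ ways. The number of ways in which each block falls within a fiber is

$$f^{\,l}\prod_{i=1}^l z(z-1)\cdots(z-m_i+1)+O(f^{\,l-1}),$$

where the error term includes the ways in which two blocks share a fiber. Both counts depend only on $J$, $j$ and the type. Multiplied by $f^{c_b}$, their ratio converges to

$$\prod_{i=1}^l\ \prod_{a=1}^{m_i-1}(1-a\,b^{-j}).$$

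The product of these limits over $b$ is $\Pi_\tau(j)$. It expands in the stated form because $S$ is closed under multiplication. □

## References

[1] Y. Alexandr and S. Hoşten, "Maximum information divergence from linear and toric models," arXiv:2308.15598, 2023.

[2] N. Ay, "An information-geometric approach to a theory of pragmatic structuring," *Ann. Probab.*, vol. 30, pp. 416–436, 2002.

[3] A. Ayzenberg, "Buchstaber numbers and classical invariants of simplicial complexes," arXiv:1402.3663, 2014.

[4] Đ. Baralić, A. Vavpetič, and A. Vučić, "Mod $p$ Buchstaber invariant," arXiv:2312.03010, 2023.

[5] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$," *J. Comput. Syst. Sci.*, vol. 38, pp. 150–164, 1989.

[6] I. Benjamini, O. Gurel-Gurevich, and R. Peled, "On $k$-wise independent distributions and Boolean functions," arXiv:1201.3261, 2012.

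[7] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, pp. 54–58, 1992.

[8] I. Csiszár and P. C. Shields, "Information theory and statistics: A tutorial," *Found. Trends Commun. Inf. Theory*, vol. 1, no. 4, pp. 417–528, 2004.

[9] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[10] P. Erdős, "Graph theory and probability," *Canad. J. Math.*, vol. 11, pp. 34–38, 1959.

[11] J. Geelen, J. P. S. Kung, and G. Whittle, "Growth rates of minor-closed classes of matroids," *J. Combin. Theory Ser. B*, vol. 99, pp. 420–427, 2009.

[12] G. Grätzer, "On the spectra of classes of algebras," *Proc. Amer. Math. Soc.*, vol. 18, pp. 729–735, 1967.

[13] P. Keevash, "The existence of designs II," arXiv:1802.05900, 2018.

[14] H. F. MacNeish, "Euler squares," *Ann. Math.*, vol. 23, pp. 221–227, 1922.

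[15] F. Matúš, "Matroid representations by partitions," *Discr. Math.*, vol. 203, pp. 169–194, 1999.

[16] F. Matúš, "Divergence from factorizable distributions and matroid representations by partitions," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, pp. 5375–5381, 2009.

[17] J. G. Oxley, *Matroid Theory*. Oxford, U.K.: Oxford Univ. Press, 1992.

[18] J. Rauh, "Finding the maximizers of the information divergence from an exponential family," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, pp. 3236–3247, 2011.

[19] Q. T. Sun, S.-Y. R. Li, and Z. Li, "On base field of linear network coding," arXiv:1510.02305, 2015.

[20] Q. T. Sun, X. Yin, Z. Li, and K. Long, "Multicast network coding and field sizes," arXiv:1401.3075, 2014.
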